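# LLBoost under $L_p$ Loss: Optimal Exponents for Last Layer Perturbation in Noiseless Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

LLBoost perturbs the last layer of a trained model in random directions orthogonal to the training features and keeps the best candidate. For Gaussian features in dimension $d$ and squared loss, one candidate removes a fraction of order $1/d$ of the test error with constant probability. The authors of LLBoost ask whether other sampling schemes can provably do better.

We answer the worst-case version of this question for noiseless linear regression with loss $|\cdot|^p$, for each fixed $p>1$. The sampler knows the feature distribution but not the target, and its $T$ candidates are compared by their true test error. Let $k$ be the dimension of the space orthogonal to the training features, and assume $\log(2T)\le k$. Up to a factor polylogarithmic in $k$, the best relative gain that can be guaranteed is $\log(2T)/k$ for $p\ge2$, and
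$$\min\Big\{(T/k)^{\frac1{p-1}},\ \big(\log(2T)/k\big)^{\frac p{2(p-1)}}\Big\}\qquad\text{for }1<p<2.$$
For $p<2$ and $T\le k^{1-p/2}$, the bounds match up to constants. In that range, Gaussian sampling with any covariance needs $e^{\Omega(T)}$ candidates to match the guarantee of $T$ optimal ones. We do not show that the optimal sampler is efficient.

## 1 Introduction

Random perturbation is a cheap way to improve a trained model without retraining it. LLBoost [1] confines the perturbation to the last layer and to directions that leave every training prediction unchanged. Its analysis assumes Gaussian features and squared loss, so that test error is a squared Euclidean distance and the chance of improvement is the area of a spherical cap. Learned features need not be Gaussian, and robust regression uses losses that grow more slowly than the square. We ask how much of the guarantee survives in that setting, and how much a better sampler can add.

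The answer changes at $p=2$. For $p\ge2$, a gain of order $1/k$ is available for every feature distribution, and further candidates help only logarithmically. For $p<2$, the worst-case gain is polynomially smaller. It grows faster than linearly in $T$ until $T$ is about $k^{1-p/2}$, and only polylogarithmically afterwards. Figure 1 shows the case $p=3/2$.

| Features | Best Gaussian sampler | Best sampler |
|---|---|---|
| Gaussian | $k^{-1}$ | $k^{-1}$ |
| Isotropic sub-Gaussian | $k^{-3/2}$ | $k^{-3/2}$ |
| Arbitrary | $k^{-2}$ | $\min\{(T/k)^2,\ k^{-3/2}\}$ |

Figure 1: Worst-case relative gain for $p=3/2$ and $T$ at most polynomial in $k$, ignoring logarithms. The middle row assumes at most $cd/\log(2T)$ training examples.

The intuition comes from weighing the benefit of a step against its cost. A step of length $\gamma$, whose direction has correlation $\rho$ with the negative gradient, lowers the error by about $\gamma\rho$ to first order. With Gaussian features it costs about $\gamma^2$, so the gain is $\rho^2$. On test points where the model is already exact, however, it costs $\gamma^p$. If such points carry a constant share of the perturbation, the gain falls to $\rho^{p/(p-1)}$. We must therefore find how large $\rho$ can be made with $T$ candidates, and show that the smallest correlation and the largest cost can occur together.

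Our contributions, all for noiseless regression with selection by true test error, are the following:

1. We determine the minimax gain up to a polylogarithmic factor for every $p>1$ and $\log(2T)\le k$. For $p<2$ and $T\le k^{1-p/2}$ we determine it up to constants (Theorem 1).
2. For $1<p<2$, we prove that no choice of covariance lets a Gaussian sampler guarantee more than order $(\log(2T)/k)^{1/(p-1)}$ (Theorem 2).
3. For $1<p<2$, we construct an isotropic mixture of Gaussians on which no sampler with polynomially many candidates guarantees the rate $1/d$, given at most $cd/\log(2T)$ training examples. On this mixture, LLBoost is optimal up to a power of $\log(2T)$ (Theorem 3).

## 2 Related Work

The closest work is [1], whose Theorem 3 treats one candidate, Gaussian features and squared loss. [2] applies best-of-$T$ Gaussian perturbation to pretrained language models, and [3] derives a gain proportional to $\sqrt{2\log T}$ when the objective is locally linear. Random directions are also standard in derivative-free optimization, where [4; 5] analyze objectives with Lipschitz gradients. For $p<2$, our objective need not have one. [6] studies how linear functions evolve by mutation and selection over many generations, whereas we study the optimal progress in one round.

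Finding a few vectors that correlate with every gradient is a form of polytope approximation. [7] shows that, in any $k$-dimensional normed space, $O(k)$ vectors achieve correlation of order $k^{-1/2}$, and $O\big(\binom{k+j}{j}\big)$ vectors achieve order $\sqrt{j/k}$ for $j\le k$. Our bound for $T\ge4k$ is a version of that result, derived from a moment inequality of [8], and we claim no novelty for it. Our logarithmic gap is the one already present in [7]. The new positive result concerns fewer than $k$ candidates, which cannot span the space. It reaches correlation of order $k^{-1/2}$ with only $k^{1-p/2}$ random candidates. Its proof adapts the exhaustion argument of Nikishin's factorization theorem [9].

Our one-candidate sampler uses the Lewis basis [10], and one of our hard instances uses Kashin's subspaces [11]. That instance is related in spirit to [12], which constructs nearly round convex bodies whose corners require exponentially many directions to illuminate.

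## 3 Preliminaries and Method

**Noiseless Regression.** Fix $p>1$ and put
$$q=\frac p{p-1},\qquad r=\min\{p,2\},\qquad s=\frac r{r-1}=\max\{q,2\}.$$
The constants $c,C>0$ depend only on $p$ unless indicated otherwise, and may change between lines. We write $|\cdot|$ for the Euclidean norm, $|\cdot|_p$ for the $\ell_p$ norm, and $\delta_i$ for the standard basis vectors.

An *instance* consists of a training matrix $X\in\mathbb R^{d\times n}$ and a test distribution $\mathcal D$ on $\mathbb R^d$. We assume that $\mathcal D$ has a finite $p$-th moment and is not supported on a proper subspace. Weights are row vectors, normed by
$$\|v\|=\big(\mathbb E_{x\sim\mathcal D}|vx|^p\big)^{1/p}.$$
The labels are $y=w^*X$. We are given an interpolating solution $w\ne w^*$, whose test error is $\|\Delta\|^p$, where $\Delta=w^*-w$. The vector $\Delta$ lies in
$$N=\{v:vX=0\},\qquad k=\dim N\ge1.$$

**Samplers.** A *sampler* sees $(\mathcal D,X,y,w)$ and outputs random, possibly dependent, candidates $u_1,\dots,u_T\in N$. Its input is the same for every $\Delta\in N$. We define
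$$\operatorname{gain}=\max_{t\le T}\ \max_{\gamma\in\mathbb R}\Big(1-\frac{\|\Delta-\gamma u_t\|^p}{\|\Delta\|^p}\Big).$$
LLBoost takes $u_t=z_tP$, where the $z_t$ are independent and uniform on the unit sphere, and $P$ projects orthogonally onto $N$. We call a sampler *Gaussian* if its candidates are scalar multiples of vectors that each have law $\mathcal N(0,\Sigma)$, for a common $\Sigma$. This includes LLBoost with any linear preconditioner.

The *minimax gain* $G_p(k,T)$ is the supremum of all $\varepsilon$ such that every instance with $\dim N=k$ has a sampler satisfying
$$\mathbb P(\operatorname{gain}\ge\varepsilon)\ge0.3\qquad\text{for every nonzero }\Delta\in N.$$
The level $0.3$ is borrowed from [1].

**From Correlation to Gain.** Let $B$ be the unit ball of $(N,\|\cdot\|)$, and let $S^*$ be the unit sphere of its dual. By scaling we may take $\|\Delta\|=1$. Define
$$\varphi(a)=|a|^{p-1}\operatorname{sign}(a),\qquad g_\Delta(v)=\mathbb E[\varphi(\Delta x)\,vx].$$
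Hölder's inequality and $g_\Delta(\Delta)=1$ show that $g_\Delta\in S^*$. The next two lemmas are proved in Appendix B.

**Lemma 1.** *If $u\in B$ and $g_\Delta(u)\ge\rho>0$, then $\|\Delta-\gamma u\|^p\le1-c\rho^s$ for some $\gamma$ depending only on $p$ and $\rho$.*

**Lemma 2.** *Suppose that for every finitely supported probability measure $\mu$ on $S^*$, some $v\in B$ satisfies $\mu\{g:|g(v)|\ge\rho\}\ge1/T$. Then there is a sampler with $T$ independent candidates that, for every $\Delta$, has gain at least $c\rho^s$ with probability at least $0.3$.*

**Method Overview.** By Lemma 2, it suffices to find one direction that serves a $1/T$ fraction of any given population of gradients. Algorithm 1 does this for $p<2$. It collects directions that each serve a new group of gradients, divides each by the correlation it achieves, and adds them with Gaussian coefficients.

---

**Algorithm 1** Cover$(\mu,\alpha)$

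**Input:** $\mu:=$ finitely supported probability measure on $S^*$; $\alpha\in(0,1/2]:=$ mass to cover
**Output:** $V:=$ random vector in $N$

1. $U\leftarrow\operatorname{supp}\mu$; $V\leftarrow0$; $c_0\leftarrow(2-p)/8$
2. **while** $\mu(U)>1-\alpha$ **do**
3. &emsp;Find $v\in B$ and $\tau\in[\frac1{2\sqrt k},1]$ such that $S=\{g\in U:|g(v)|\ge\tau\}$ has $\mu(S)\ge\frac{c_0}{k\tau^p}$
4. &emsp;Draw a fresh $\zeta\sim\mathcal N(0,1)$; $V\leftarrow V+\zeta v/\tau$; $U\leftarrow U\setminus S$
5. **return** $V$

---

**Remarks.** Appendix C shows that line 3 always has a solution. Our upper bounds on the gain apply to every rule that selects a candidate and a radius, including rules that use a validation set. Our positive results assume selection by true test error. They need no line search, since the radius is determined by $\|\Delta\|$ and the parameters in each statement.

## 4 Theoretical Results

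We proceed in three steps:

1. We give samplers that work on every instance.
2. We construct instances on which no sampler does substantially better.
3. We compare LLBoost with the optimum.

**Proposition 1.** *Every instance has samplers that, for every $\Delta$, achieve the following gains with probability at least $0.3$:*

*(a) $ck^{-1/(r-1)}$, with a Gaussian sampler and $T=1$;*

*(b) $c\min\{(T/k)^{1/(p-1)},\,k^{-q/2}\}$, if $1<p<2$;*

*(c) $c\big(\frac{\log(2T)}{k\log(2k)}\big)^{s/2}$, if $T\ge4k$ and $\log(2T)\le k$.*

The proof is in Appendix C. For the converse, call an instance *$\varepsilon$-hard* if there is a random nonzero $\Delta\in N$ such that any $T$ fixed candidates satisfy $\mathbb P_\Delta(\operatorname{gain}>\varepsilon)\le1/4$. By averaging, every sampler then has a fixed $\Delta$ with $\mathbb P(\operatorname{gain}>\varepsilon)\le1/4$. Hence $G_p(k,T)\le\varepsilon$.

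The next two propositions take $N=\mathbb R^k$. The remarks after Theorem 1 add training data.

**Proposition 2.** *(a) For $p>1$, the distribution $\mathcal N(0,I_k)$ is $(C\log(2T)/k)$-hard.*

*(b) For $1<p<2$, the uniform distribution on $\{\pm\sqrt k\,\delta_i\}_{i\le k}$ is $(8T/k)^{1/(p-1)}$-hard.*

The proof is in Appendix D. The instance in (b) becomes easy once the sampler can try every coordinate. To defeat larger budgets, we need an instance in which every perturbation is spread over many test points.

**Proposition 3.** *For $1<p<2$ and every $k$, there is an isotropic distribution on at most $4k$ points of $\mathbb R^k$ that is $C(\log(2T)/k)^{q/2}$-hard for every $T$.*

The proof, in Appendix E, makes the model exact on a random constant fraction of the test points. Every candidate pays a cost of order $|\gamma|^p$ there. The Brascamp–Lieb inequality then shows that the best correlation on the remaining points is $O(\sqrt{\log(2T)/k})$.

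**Theorem 1.** *Let $p>1$, $T\ge1$ and $\log(2T)\le k$. Define*
$$R_p(k,T)=\begin{cases}\min\big\{(T/k)^{1/(p-1)},\ (\log(2T)/k)^{q/2}\big\},&1<p<2,\\ \log(2T)/k,&p\ge2.\end{cases}$$
*Then*
$$\frac{c\,R_p(k,T)}{(\log 2k)^{s/2}}\le G_p(k,T)\le C\,R_p(k,T).$$
*If $1<p<2$ and $T\le k^{1-p/2}$, then*
$$c\,(T/k)^{1/(p-1)}\le G_p(k,T)\le C\,(T/k)^{1/(p-1)}.$$

*Proof.* Propositions 2 and 3 give the upper bounds. For $T\ge4k$, Proposition 1(c) gives the lower bound. For $T<4k$ we have $\log(2T)\le3\log(2k)$, so the lower bound follows from Proposition 1(a) if $p\ge2$, and from Proposition 1(b) if $p<2$. Finally, $T\le k^{1-p/2}$ is equivalent to $(T/k)^{1/(p-1)}\le k^{-q/2}$, so Proposition 1(b) gives the last claim. $\square$

**Remarks.** The hard instances also arise with i.i.d. training data and the minimum norm solution. Given one of the distributions $\mathcal D_0$ above and $n\ge1$, put $\eta=1/(100n)$. In $\mathbb R^{n+k}$, draw $(z/\sqrt{1-\eta},0)$ with $z\sim\mathcal N(0,I_n)$ with probability $1-\eta$. Otherwise draw $(0,x_0/\sqrt\eta)$ with $x_0\sim\mathcal D_0$. This distribution is isotropic. Let $w^*=(0,\Delta)$. With probability at least $0.99$, all labels and the minimum norm solution are zero, and $N=\{0\}\times\mathbb R^k$. The norm on $N$ is a multiple of the original one. The probability of exceeding the bounds is therefore at most $0.26$.

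For $p<2$, the growth in $T$ cannot be obtained by reshaping the sphere in LLBoost into an ellipsoid.

**Theorem 2.** *Let $1<p<2$ and consider the instance of Proposition 2(b). For every Gaussian sampler with $T$ candidates, at least half of the choices $\Delta=\delta_i$ satisfy*
$$\mathbb P\Big(\operatorname{gain}>C\big(\log(2T)/k\big)^{1/(p-1)}\Big)\le\frac14.$$

The proof is in Appendix F. Consequently, a Gaussian sampler with $T'$ candidates can match the minimax guarantee for $T\le k^{1-p/2}$ candidates only if $\log(2T')\ge cT$.

The hard instances for $p<2$ have so far been heavy-tailed. Our last result shows that the exponent $q/2$ persists under light tails, where LLBoost attains it.

**Theorem 3.** *Let $1<p<2$.*

*(a) Suppose that $\mathbb E(vx)^2=|v|^2$ and $\mathbb E(vx)^4\le K|v|^4$ for all $v$, and that $\log(2T)\le d$. For every $X$ and $\Delta$, LLBoost has gain at least $c_{p,K}(\log(2T)/d)^{q/2}$ with probability at least $0.3$.*

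*(b) Let $m=\lceil8\log(12T)\rceil$ and $d\ge m$. There is an isotropic finite mixture of centered Gaussians on $\mathbb R^d$, each with covariance at most $2I$, that is*
$$C(\log 2T)^{2q-1}d^{-q/2}\text{-hard}$$
*for every $X$ with $n\le d/(4m)$ columns.*

The proof is in Appendix G. The mixture in (b) satisfies the moment assumptions of (a) with $K=12$. As in the definition of hardness, its bad target is chosen among those consistent with the given training data.

## 5 Discussion

We determined, up to logarithmic factors, how much one round of last layer perturbation can guarantee in noiseless $L_p$ regression. For $p\ge2$, the rate $1/k$ extends to all feature distributions and is close to optimal for polynomial budgets. For $p<2$ it fails, and the choice of sampler matters: below the threshold $k^{1-p/2}$, the optimal sampler needs exponentially fewer candidates than any Gaussian one.

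These results concern the worst target and the population loss, so they do not predict validation accuracy on a particular network. We leave open whether the logarithmic gap in Theorem 1 can be closed, and whether Proposition 1(b) can be achieved in polynomial time.

# Appendix

## A Known Results and Elementary Bounds

Throughout, $\zeta\sim\mathcal N(0,1)$ and $\nu_p=\mathbb E|\zeta|^p$.

**Lewis [10].** Every $k$-dimensional subspace of an $L_p$ space has a basis $f_1,\dots,f_k$ such that $F=(\sum_if_i^2)^{1/2}$ satisfies $\int_{F>0}f_if_jF^{p-2}=\mathbf 1\{i=j\}$.

It follows that $\int F^p=k$, and that $f=\sum_ia_if_i$ satisfies $|a|^2=\int f^2F^{p-2}$. For $p\le2$, the pointwise bound $|f|\le|a|F$ gives $|a|^2\le|a|^{2-p}\|f\|_{L_p}^p$. For $p\ge2$, Hölder's inequality gives $|a|^2\le k^{1-2/p}\|f\|_{L_p}^2$. In both cases,
$$|a|\le k^{1/r-1/p}\|f\|_{L_p}.\tag{1}$$

**Latała–Nayar [8, Proposition 6(b)].** For every finitely supported probability measure $\mu$ on $S^*$ and every integer $j\ge1$, some $v\in B$ satisfies
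$$\int g(v)^{2j}\,d\mu(g)\ge\binom{k+j-1}{j}^{-1}.\tag{2}$$

**Kashin [11].** There is an absolute constant $\kappa\in(0,1]$ with the following property. For every $k$, some $k$-dimensional subspace $E\subset\mathbb R^{2k}$ satisfies $|b|_1\ge\kappa\sqrt{2k}\,|b|$ for all $b\in E\cup E^\perp$.

**Geometric Brascamp–Lieb inequality [13].** Let unit vectors $a_i$ and weights $\pi_i>0$ satisfy $\sum_i\pi_i\,a_i\otimes a_i=I$ on a Euclidean space. For a standard Gaussian $\xi$ on that space and measurable $f_i\ge0$,
$$\mathbb E\prod_if_i(\langle a_i,\xi\rangle)^{\pi_i}\le\prod_i\big(\mathbb Ef_i(\zeta)\big)^{\pi_i}.$$

**Gordon [14].** Let $\Omega$ be a nonempty closed set of unit vectors in $\mathbb R^h$. If $W\in\mathbb R^{h\times m}$ and $z\in\mathbb R^h$ have independent standard normal entries, then
$$\mathbb E\min_{b\in\Omega}|W^Tb|\ge\sqrt{m-1}-\mathbb E\max_{b\in\Omega}\langle b,z\rangle.$$

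We also use Gaussian concentration: $\mathbb P(f\le\mathbb Ef-t)\le e^{-t^2/2}$ for $t\ge0$ and any $1$-Lipschitz function $f$ of a standard Gaussian vector.

Two elementary bounds recur. First, differentiation gives, for $a\ge0$ and $b>0$,
$$\sup_\gamma\big(pa|\gamma|-b|\gamma|^p\big)=(p-1)\,a^q\,b^{-1/(p-1)}.\tag{3}$$
Second, let $Q$ be positive semidefinite with trace $1$. Let $\omega$ be either a vector of independent random signs, or uniform on the sphere of radius $\sqrt h$ in an $h$-dimensional subspace. Then
$$\mathbb P(\langle\omega,Q\omega\rangle>t)\le\sqrt2\,e^{-t/4}.\tag{4}$$
By convexity and Markov's inequality, it suffices to check that $\mathbb Ee^{\langle b,\omega\rangle^2/4}\le\mathbb Ee^{\zeta^2/4}=\sqrt2$ for unit vectors $b$. For signs, compare even moments. For the sphere, apply Jensen's inequality to the squared length of a standard Gaussian vector in the subspace.

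## B Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* For $p\le2$, integrating $|\varphi(a)-\varphi(a')|\le2|a-a'|^{p-1}$ gives
$$|a-b|^p\le|a|^p-p\varphi(a)b+2|b|^p.$$
For $p\ge2$, Taylor's theorem gives the same inequality with last term $\frac{p(p-1)}2(|a|+|b|)^{p-2}b^2$. Substitute $a=\Delta x$ and $b=\gamma ux$ and take expectations, using Hölder's inequality when $p>2$. For some $C\ge p$ and all $\gamma\in[0,1]$,
$$\|\Delta-\gamma u\|^p\le1-p\gamma\rho+C\gamma^r.$$
Since $\rho\le1$, we may take $\gamma=(p\rho/(2C))^{1/(r-1)}$. The right side is then $1-p\gamma\rho/2=1-c\rho^s$. $\square$

*Proof of Lemma 2.* Take a finite $\rho/2$-net of $S^*$ in the dual norm. Consider the game in which one player picks $v\in B$, the other picks $g$ in the net, and the payoff is $\mathbf 1\{|g(v)|\ge\rho\}$. There are finitely many distinct payoff vectors. The minimax theorem therefore gives a random $v\in B$ with $\mathbb P(|g(v)|\ge\rho)\ge1/T$ for every $g$ in the net.

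Let $u=\pm v$ with an independent random sign. Then $\mathbb P(g(u)\ge\rho/2)\ge1/(2T)$ for every $g\in S^*$. Among $T$ independent copies, some copy has $g_\Delta(u)\ge\rho/2$ with probability at least $1-e^{-1/2}>0.3$. Apply Lemma 1. $\square$

## C Proof of Proposition 1

**Part (a).** Regard $N$ as a subspace of $L_p(\mathcal D)$ and take a Lewis basis. Let $v=\sum_iz_if_i$ with $z\sim\mathcal N(0,I_k)$, and use the candidate $u=v/\|v\|$. Since $\mathbb E\|v\|^p=\nu_pk$, we have $\|v\|^p\le10\nu_pk$ with probability at least $0.9$.

Write $\Delta=\sum_ia_if_i$ and $b_i=g_\Delta(f_i)$. Then $\langle a,b\rangle=1$, so (1) gives $|b|\ge k^{1/p-1/r}$. Also, $g_\Delta(v)=\langle b,z\rangle\ge|b|/4$ with probability at least $0.4$. Both events hold with probability at least $0.3$, and then $g_\Delta(u)\ge ck^{-1/r}$. Lemma 1 gives gain at least $ck^{-s/r}=ck^{-1/(r-1)}$.

**Part (b).** For $T<4$, use part (a). Otherwise fix $\mu$ and run Algorithm 1 with $\alpha=2/T$.

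We first check line 3. Whenever it is reached, $\mu(U)\ge1/2$. Apply (2) with $j=1$ to $\mu$ conditioned on $U$. This gives $v\in B$ such that $\pi(\tau)=\mu\{g\in U:|g(v)|\ge\tau\}$ satisfies
$$\int_0^12\tau\,\pi(\tau)\,d\tau=\int_Ug(v)^2\,d\mu\ge\frac1{2k}.$$
The range $\tau\le1/(2\sqrt k)$ contributes at most $1/(4k)$. If $\pi(\tau)<c_0/(k\tau^p)$ throughout the remaining range, that range would contribute less than
$$\frac{2c_0}k\int_0^1\tau^{1-p}\,d\tau=\frac1{4k},$$
which is a contradiction. So line 3 has a solution. Each iteration removes mass at least $c_0/k$, so the loop ends.

Let $(v_l,\tau_l,S_l)$, for $l=1,\dots,L$, be the choices made. We make them independently of the Gaussian coefficients. The sets $S_l$ are disjoint and have total mass at least $\alpha$, while the first $L-1$ have total mass less than $\alpha$. Use $\tau_l^{-p}\le k\mu(S_l)/c_0$ for $l<L$, and $\tau_L\ge1/(2\sqrt k)$, to obtain
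$$\sum_{l\le L}\tau_l^{-p}\le\frac{k\alpha}{c_0}+(2\sqrt k)^p=:\Lambda^p.$$
Since $p\le2$ and $\nu_p\le1$,
$$\mathbb E\|V\|^p=\nu_p\,\mathbb E_x\Big(\sum_l\frac{(v_lx)^2}{\tau_l^2}\Big)^{p/2}\le\sum_l\frac{\|v_l\|^p}{\tau_l^p}\le\Lambda^p.$$
Hence $\mathbb P(\|V\|\le4\Lambda)\ge3/4$.

For each $g\in\bigcup_lS_l$, the variable $g(V)$ is a centered Gaussian with variance at least $1$. Thus $\mathbb P(|g(V)|\ge1/4)\ge0.8$, and both events hold with probability at least $1/2$. Averaging over $g$ gives a realization of $V$ with
$$\|V\|\le4\Lambda,\qquad\mu\{g:|g(V)|\ge1/4\}\ge\alpha/2=1/T.$$
The vector $V/(4\Lambda)$ therefore satisfies the hypothesis of Lemma 2 with
$$\rho=\frac1{16\Lambda}\ge c\min\{(T/k)^{1/p},\,k^{-1/2}\}.$$
This value does not depend on $\mu$. Since $s=q$ and $q/p=1/(p-1)$, part (b) follows.

**Part (c).** Let $j=\lfloor\log(T/2)/\log(2k)\rfloor\ge1$ and $J=\binom{k+j-1}j$. The assumptions give
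$$\frac{\log(2T)}{6\log(2k)}\le j\le2k,\qquad J\le k^j\le T/2,\qquad J\le(3ek/j)^j.$$
Given $\mu$, take $v$ from (2). Since $|g(v)|\le1$,
$$\mu\big\{g:g(v)^{2j}\ge1/(2J)\big\}\ge1/(2J)\ge1/T.$$
Apply Lemma 2 with $\rho=(2J)^{-1/(2j)}\ge\sqrt{j/(6ek)}$. $\square$

## D Proof of Proposition 2

**Part (a).** The norm is a multiple of the Euclidean norm. Take $\Delta$ uniform on the unit sphere. A unit candidate $u$ has gain
$$1-(1-\langle\Delta,u\rangle^2)^{p/2}\le\max\{1,p/2\}\,\langle\Delta,u\rangle^2.$$
By (4), $\langle\Delta,u\rangle^2>4\log(6T)/k$ has probability at most $1/(4T)$. Take a union bound over the candidates.

**Part (b).** The norm is a multiple of $|\cdot|_p$. We claim that for $\Delta=\delta_i$, the gain of a nonzero candidate $u$ is at most
$$\big(2|u_i|^p/|u|_p^p\big)^{1/(p-1)}.\tag{5}$$
Normalize so that $|u|_p=1$. If $|u_i|^p>1/2$, the bound exceeds $1$. Otherwise, convexity gives
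$$|\delta_i-\gamma u|_p^p\ge1-p|\gamma||u_i|+|\gamma|^p/2,$$
and (3) proves the claim.

Each normalized candidate has at most $k/(4T)$ coordinates with $|u_i|^p>4T/k$. A uniformly random $i$ avoids all such coordinates with probability at least $3/4$, and then (5) gives the result. $\square$

## E Proof of Proposition 3

Let $M=2k$ and let $E\subset\mathbb R^M$ be Kashin's subspace. Let $A\in\mathbb R^{k\times M}$ have orthonormal rows spanning $E$. Draw $x$ as $\sqrt M$ times a uniformly random column of $A$, with a random sign. This distribution is isotropic. The map $v\mapsto vA$ identifies $\mathbb R^k$ with $E$, and $\|\cdot\|$ with a multiple of $|\cdot|_p$, so we work in $E$.

Since the gain is at most $1$, we may assume $\log(2T)\le c_1k$ for a small absolute constant $c_1$. In particular, $k$ is large.

Put $\theta=\kappa^2/16$. For $b\in E\cup E^\perp$ with $|b|=\sqrt M$, let $H(b)=\{i:|b_i|\ge\kappa/2\}$. Then $\kappa M\le|b|_1\le\kappa M/2+\sqrt{M\,|H(b)|}$, so
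$$|H(b)|\ge4\theta M.\tag{6}$$

**The target.** Put each index into a set $Z$ independently with probability $\theta$. Given $Z$, let $\xi$ be a standard Gaussian vector on
$$E_Z=\{b\in E:b_i=0\text{ for all }i\in Z\}.$$
Take $\Delta=\xi$, or any nonzero vector if $\xi=0$.

Call $Z$ *good* if $|Z|+1\le2\theta M$. By Chernoff's bound, $Z$ is good except with probability $e^{-ck}$. For good $Z$ we have $\dim E_Z\ge3k/4$, so $|\xi|^2\ge k/2$ except with probability $e^{-ck}$. In that case,
$$|\xi|_p^p\ge M(|\xi|_1/M)^p\ge(\kappa/2)^pM.\tag{7}$$

Fix a candidate $b\in E$, normalized so that $|b|=\sqrt M$. Convexity in the coordinates outside $Z$ gives, for every $\gamma$,
$$|\xi|_p^p-|\xi-\gamma b|_p^p\le p|\gamma||Y|-|\gamma|^p\sum_{i\in Z}|b_i|^p,\qquad Y=\sum_{i\notin Z}b_i\varphi(\xi_i).\tag{8}$$

**The cost.** By (6) and Chernoff's bound, $|Z\cap H(b)|\ge2\theta^2M$ except with probability $e^{-\theta^2M/2}$. On this event,
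$$\sum_{i\in Z}|b_i|^p\ge cM.\tag{9}$$

**The correlation.** Condition on a good $Z$. Let $\Pi$ be the orthogonal projection onto $E_Z$, and put $\pi_i=|\Pi\delta_i|^2\le1$.

We first show that $\pi_i\ge\theta^2$ for $i\notin Z$. Since $E_Z^\perp=E^\perp+\mathbb R^Z$,
$$\pi_i=\min_{f\in E^\perp}\Big[(1-f_i)^2+\sum_{l\notin Z\cup\{i\}}f_l^2\Big].$$
By (6), at least $2\theta M$ indices outside $Z\cup\{i\}$ satisfy $f_l^2\ge4\theta|f|^2/M$. The sum is therefore at least $8\theta^2f_i^2$. Minimizing over $f_i$ gives $\pi_i\ge8\theta^2/(1+8\theta^2)\ge\theta^2$.

For $i\notin Z$, set $a_i=\Pi\delta_i/\sqrt{\pi_i}$. These unit vectors satisfy $\sum_{i\notin Z}\pi_i\,a_i\otimes a_i=I$ on $E_Z$, and $\xi_i=\sqrt{\pi_i}\langle a_i,\xi\rangle$. The variable $\varphi(\zeta)$ is symmetric and $|\varphi(\zeta)|\le\max\{1,|\zeta|\}$, so
$$\mathbb Ee^{\lambda\varphi(\zeta)}\le\cosh(\lambda)\,\mathbb E\cosh(\lambda\zeta)\le e^{\lambda^2}.$$
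The Brascamp–Lieb inequality now yields, for all real $\lambda$,
$$\mathbb Ee^{\lambda Y}\le\prod_{i\notin Z}\Big(\mathbb E\exp\big(\lambda b_i\pi_i^{(p-3)/2}\varphi(\zeta)\big)\Big)^{\pi_i}\le\exp\Big(\lambda^2\sum_{i\notin Z}b_i^2\pi_i^{p-2}\Big)\le e^{\lambda^2M/\theta^2}.$$
Hence, except with probability $1/(20T)$,
$$|Y|\le\frac2\theta\sqrt{M\log(40T)}.\tag{10}$$

**Conclusion.** Inequality (7), and inequalities (9) and (10) for all $T$ candidates, hold except with probability $1/20+(T+2)e^{-ck}$. This is at most $1/4$ if $c_1$ is small enough. On this event, (8) and (3) bound the gain of every candidate by $C(|Y|/M)^q\le C(\log(2T)/k)^{q/2}$. $\square$

## F Proof of Theorem 2

The case $\Sigma=0$ is trivial. Otherwise, writing vectors as columns, each candidate is a multiple of a vector distributed as $Az$, where $A\in\mathbb R^{k\times h}$ and $z\sim\mathcal N(0,I_h)$. Set
$$m=1+\Big\lceil\big(2+\sqrt{2\log(8T)}\big)^2\Big\rceil,\qquad\beta=4m/k.$$
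Define the open convex cones
$$\mathcal C_i=\{z:(Az)_i>\beta^{1/p}|Az|_p\},$$
and let $\mathcal I=\{i:\mathbb P(z\in\mathcal C_i)\ge1/(8T)\}$.

Suppose $i\notin\mathcal I$. By symmetry and a union bound, with probability at least $3/4$ all candidates satisfy $|u_i|^p\le\beta|u|_p^p$. By (5), the gain for $\Delta=\delta_i$ is then at most $(8m/k)^{1/(p-1)}$. Since $m\le C\log(2T)$, it remains to prove $|\mathcal I|\le k/2$.

Fix $i\in\mathcal I$. Let $\Omega$ be the set of unit vectors $b$ with $\langle b,z\rangle\le0$ for all $z\in\mathcal C_i$. It is closed, and it is nonempty because $0\notin\mathcal C_i$. The function $z\mapsto\max_{b\in\Omega}\langle b,z\rangle$ is $1$-Lipschitz and is nonpositive with probability at least $1/(8T)$. By Gaussian concentration, its mean is at most $\sqrt{2\log(8T)}$.

Let $W\in\mathbb R^{h\times m}$ be a standard Gaussian matrix. Gordon's inequality gives $\mathbb E\min_{b\in\Omega}|W^Tb|\ge2$. This minimum is $1$-Lipschitz in $W$, so it vanishes with probability at most $e^{-2}$. If the range of $W$ misses $\mathcal C_i$, the separation theorem gives $b\in\Omega$ with $W^Tb=0$. Thus the range of $W$ meets $\mathcal C_i$ with probability at least $1/2$.

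By averaging, some $W$ has a range that meets at least $|\mathcal I|/2$ of these cones. Take a Lewis basis for the range of $AW$, viewed as a subspace of $\ell_p^k$. Its function $F$ satisfies $\sum_iF(i)^p\le m$. By (1), every $f$ in this subspace satisfies $|f(i)|\le F(i)|f|_p$. So $F(i)^p>\beta$ for each cone $\mathcal C_i$ that is met. Therefore $\beta|\mathcal I|/2\le m$, which gives $|\mathcal I|\le k/2$. $\square$

## G Proof of Theorem 3

**Part (a).** Hölder's inequality gives $|v|/\sqrt K\le\mathbb E|vx|\le\|v\|\le|v|$. Take $\|\Delta\|=1$ and write $g_\Delta=\langle b,\cdot\rangle$ on $N$, with $b\in N$. Since $\langle b,\Delta\rangle=1$, we have $|b|\ge1/\sqrt K$. Each LLBoost candidate satisfies $\|z_tP\|\le1$ and $g_\Delta(z_tP)=\langle b,z_t\rangle$.

Write $z_t=\xi_t/|\xi_t|$ with independent standard Gaussian vectors $\xi_t$. Choose $t$ to maximize the component of $\xi_t$ along $b$. By the standard lower bound for Gaussian maxima, this component is at least $c\sqrt{\log(2T)}$ with probability at least $0.4$. Independently, the orthogonal component has squared length at most $10d$ with probability at least $0.9$. On both events,
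$$g_\Delta(z_tP)\ge c\sqrt{\frac{\log(2T)}{Kd}},$$
and Lemma 1 applies.

**Part (b).** Let $h=\lfloor d/m\rfloor\ge d/(2m)$. Split vectors into blocks $v=(v_1,\dots,v_m,v_0)$, where $v_1,\dots,v_m\in\mathbb R^h$ and $v_0$ holds the remaining coordinates.

**The distribution.** With probability $1/2$, draw $x\sim\mathcal N(0,I_d)$. Otherwise, draw a uniform ordered pair $i\ne j$ from $\{1,\dots,m\}$, a random sign $\epsilon$, and $z\sim\mathcal N(0,I_h)$. Put $z/\sqrt2$ in block $i$, put $\epsilon z/\sqrt2$ in block $j$, and put zero elsewhere.

Each component has covariance at most $I$, and the mixture has covariance at least $I/2$. Whitening therefore makes the mixture isotropic, with component covariances at most $2I$. An invertible linear change of coordinates preserves hardness, and $X$ is arbitrary, so we work before whitening. There,
$$\frac2{\nu_p}\|v\|^p=|v|^p+\mathbb E_{i,j,\epsilon}\Big|\frac{v_i+\epsilon v_j}{\sqrt2}\Big|^p.\tag{11}$$

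**The target.** Draw independent random signs $\sigma_1,\dots,\sigma_m$ and let
$$\Delta=m^{-1/2}(\sigma_1a,\dots,\sigma_ma,0).$$
Given $\sigma$, the condition $\Delta X=0$ restricts $a\in\mathbb R^h$ to a subspace of dimension at least $h-n\ge d/(4m)$. Draw $a$ uniformly from the unit sphere of this subspace.

Fix a candidate $u$. Setting $u_0=0$ can only decrease $\|\Delta-\gamma u\|$, and the argument below does not require $u\in N$. A zero candidate has no gain, so we may assume $u_0=0$ and $|u|=1$. Define
$$S=\sum_i\sigma_iu_i,\qquad\rho^2=\sum_i\langle u_i,a\rangle^2.$$
Both $|S|^2$ and $\rho^2$ are positive semidefinite quadratic forms of trace $1$, in $\sigma$ and $a$ respectively. By (4), each of the inequalities
$$|S|^2\le\frac m2,\qquad\rho^2\le\frac{2m^2}d\tag{12}$$
fails with probability at most $\sqrt2e^{-m/8}\le1/(8T)$. With probability at least $3/4$, both hold for all $T$ candidates.

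**The gain.** Evaluate (11) at $\Delta-\gamma u$. By convexity, the first term decreases by at most $p|\gamma|\,|\langle\Delta,u\rangle|\le p|\gamma|\rho$.

If $\epsilon=\sigma_i\sigma_j$, then $(\Delta_i+\epsilon\Delta_j)/\sqrt2$ is parallel to $a$ and has length at most $1$. The corresponding term decreases by at most $p|\gamma|\,|\langle a,u_i+\epsilon u_j\rangle|/\sqrt2\le p|\gamma|\rho$.

If $\epsilon=-\sigma_i\sigma_j$, then $\Delta_i+\epsilon\Delta_j=0$. The corresponding term increases by
$$|\gamma|^p\Big|\frac{\sigma_iu_i-\sigma_ju_j}{\sqrt2}\Big|^p\ge|\gamma|^p\,\frac{|\sigma_iu_i-\sigma_ju_j|^2}2,$$
because $p<2$ and the vector on the left has length at most $1$. By (12),
$$\mathbb E_{i,j}\frac{|\sigma_iu_i-\sigma_ju_j|^2}2=\frac{m-|S|^2}{m(m-1)}\ge\frac1{2m}.$$

Each value of $\epsilon$ has probability $1/2$, so
$$\frac2{\nu_p}\big(\|\Delta\|^p-\|\Delta-\gamma u\|^p\big)\le2p|\gamma|\rho-\frac{|\gamma|^p}{4m}.$$
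Also, $\frac2{\nu_p}\|\Delta\|^p\ge1$. By (3) and (12), the gain is at most
$$C\rho^q\,m^{1/(p-1)}\le C\,m^{2q-1}d^{-q/2}.$$
Since $m\le C\log(2T)$, this proves part (b). $\square$
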